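\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\pool}{\operatorname{Pool}}
\newcommand{\leak}{\operatorname{leak}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{How Large Is The Edge Of ReLU Networks When Approximating Compactly-Supported Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network can vanish outside a neighbourhood of its target's support, whereas a non-zero network with an analytic activation function cannot. We ask how much mass an analytic network must leak out of that neighbourhood. For the usual smooth sigmoids and rectifiers, we show that the least leakage of a network of size $N$, with pre-activations at most $R$, lies between $\exp(-2^{CN^2}\ell(R))$ and $\exp(-2^{cN}\ell(R))$. Here $\ell(R)\asymp R$ for $\tanh$, Softplus and Swish, $\ell(R)\asymp R^2$ for GeLU, and $\ell(R)\asymp\log R$ for algebraic activations such as squareplus, for which $N^2$ improves to the optimal $N$. The lower bound comes from a Remez inequality for deep networks in which the weights do not appear. Depth is essential: for $\tanh$ networks with two hidden layers and bounded weights, the least leakage is $\exp(-\Theta(N^2))$. Finally, we determine exactly for which increasing radial weights analytic networks are universal in weighted $L^1$. Each bilinear pooling layer doubles the critical decay exponent for Swish and GeLU, and leaves it unchanged for $\tanh$.
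\end{abstract}

\section{Introduction}

Smooth activation functions such as Softplus, Swish and GeLU are often used as substitutes for ReLU. Kratsios and Zamanlooy \cite{KZ} identified a task on which the substitution fails. ReLU networks with bilinear pooling can approximate a compactly-supported integrable function while vanishing outside a slightly larger cube. Analytic networks cannot, because an analytic function which vanishes on an open set vanishes everywhere.

This argument shows that an analytic network places some mass in the wrong region, but gives no indication of how much. In this paper we estimate that mass from both sides.

Fix an essentially compactly-supported $f\in L^1(\rr^d,\rr^D)$, an accuracy $0<\epsilon<\|f\|_{L^1}$, a bounded open set $U\supseteq\operatorname{ess-supp}(f)$, and a closed cube $Q_0$ containing $\overline U$ in its interior. Call a network $\hat f$ \emph{admissible} if $\|\hat f-f\|_{L^1(\rr^d,\rr^D)}\le\epsilon$, and define its \emph{leakage} by
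\[
\leak(\hat f):=\int_{\rr^d\setminus U}\|\hat f(x)\|\,dx .
\]
Our results concern the \emph{tame} activation functions of Definition~\ref{d:tame}, which include those in Table~\ref{t:act}. Each has an integer \emph{order} $\kappa\ge0$, to which we attach the scale
\[
\ell(R):=(1+R)^{\kappa}\quad\text{if }\kappa\ge1,\qquad \ell(R):=\log(e+R)\quad\text{if }\kappa=0 .
\]
A tame activation is a \emph{sigmoid} if it approaches a step function at the rate $e^{-c\ell(|t|)}$, and a \emph{rectifier} if it approaches $\ReLU$ at that rate.

\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
$\kappa$ & Sigmoids & Rectifiers\\
\midrule
$0$ & $t/\sqrt{1+t^2}$ (algebraic), $\arctan$ & squareplus $\frac12(t+\sqrt{t^2+4})$ (algebraic)\\
$1$ & $\tanh$, logistic & Softplus, Swish, Mish\\
$2$ & $\operatorname{erf}$ & GeLU\\
$3$ & & $\frac t2(1+\tanh(at+bt^3))$, $a,b>0$ (the usual surrogate for GeLU)\\
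\bottomrule
\end{tabular}
\caption{Tame activation functions and their orders.}
\label{t:act}
\end{table}

The \emph{size} of a network is the number of its neurons and pooling products. Its \emph{pre-activations} are the numbers to which the activation function is applied.

\begin{thrm}[The Least Leakage of Analytic Networks]\label{T:leak}
Let $\sigma$ be a tame sigmoid or rectifier. There are $c,C>0$, depending only on $\sigma,f,\epsilon,U,Q_0$, for which the following hold.
\begin{enumerate}
\item[(i)] \textbf{Unavoidable Leakage:} Every admissible network of size at most $N$, with or without pooling, whose pre-activations on $Q_0$ lie in $[-R,R]$, satisfies
\[
\leak(\hat f)\ge\exp\big(-2^{CN^2}\ell(R)\big).
\]
If $\sigma$ is algebraic, then $2^{CN^2}$ can be replaced by $2^{CN}$.
\item[(ii)] \textbf{Achievable Leakage:} For all $N,R\ge C$ there is an admissible network of size at most $N$, without pooling, whose weights, biases, and pre-activations on $Q_0$ lie in $[-R,R]$, and for which
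\[
\leak(\hat f)\le\exp\big(-2^{cN}\ell(R)\big).
\]
\item[(iii)] \textbf{Bounded Weights:} If $\sigma$ is a sigmoid, then (i) also holds when $R$ bounds the weights and biases instead of the pre-activations.
\end{enumerate}
\end{thrm}

Thus the logarithm of the least leakage has exactly the order $\ell(R)$ in $R$, and the least leakage is doubly exponentially small in the size. For algebraic activations it is $\exp(-2^{\Theta(N)}\ell(R))$. For the others we do not close the gap between $N$ and $N^2$. Part (iii) shows that depth does not compound large weights. A $\tanh$ network with $J$ layers and weights $R$ can have slopes of order $R^J$, yet for any fixed size its leakage is at least $e^{-O(R)}$.

\paragraph{The Inequality Behind the Lower Bound}\hfill\\
Remez's inequality bounds a polynomial on an interval by its values on any subset of positive measure. Our main technical result is an inequality of this kind for deep networks. We write $\mu$ for Lebesgue measure.

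\begin{thrm}[A Weight-Free Remez Inequality for Deep Networks]\label{T:remez}
Let $\sigma$ be tame. There is a constant $C$, depending only on $\sigma$, with the following property. Put $\Lambda_N:=2^{CN^2}$, or $\Lambda_N:=2^{CN}$ if $\sigma$ is algebraic. Let $Q\subseteq\rr^d$ be compact and convex, and let $E\subseteq Q$ be a Borel set with $\mu(E)>0$. Then every network $\hat f:\rr^d\to\rr^D$ of size at most $N$, whose pre-activations on $Q$ lie in $[-R,R]$, satisfies
\[
\sup_Q\|\hat f\|\le\Big(e^{\ell(R)}\,\frac{d\,\mu(Q)}{\mu(E)}\Big)^{\Lambda_N}\sup_E\|\hat f\| .
\]
\end{thrm}

Nothing is assumed about the weights, the depth, or the number of pooling layers. In particular, the theorem covers networks in which very large weights nearly cancel, as in finite-difference emulations of polynomials. Since $\hat f$ can be the difference of two networks, it also bounds how far two networks can disagree on $Q$ in terms of their disagreement on $E$.

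\paragraph{The Role of Depth}\hfill\\
The networks in Theorem~\ref{T:leak}(ii) are deep and narrow. With two hidden layers the answer is very different, and for $\tanh$ we find its exact order.

\begin{thrm}[The Least Leakage with Two Hidden Layers]\label{T:two}
Let $\sigma=\tanh$ and fix a sufficiently large $B$. The infimum of the leakage over admissible networks with two hidden layers, no pooling, size at most $N$, and weights and biases in $[-B,B]$, is $\exp(-\Theta(N^2))$ as $N\to\infty$.
\end{thrm}

With bounded weights, leakage $\delta$ therefore costs $\Theta(\sqrt{\log(1/\delta)})$ neurons in two hidden layers, and only $O(\log\log(1/\delta))$ neurons at unrestricted depth.

\paragraph{Where Exactly Does Universality Fail?}\hfill\\
For a non-decreasing $\omega:[0,\infty)\to[0,\infty)$, let $L^1_\omega$ be the space of $g:\rr^d\to\rr^D$ with finite norm $\int\|g(x)\|e^{\omega(\|x\|)}dx$. The intersection of all these spaces is the set $L^1_c$ of essentially compactly-supported integrable functions, around which the topology of \cite{KZ} is built.\footnote{If every tail integral $I_n=\int_{\|x\|\ge n}\|g\|$ is positive, choose $\omega$ with $e^{\omega(n)}I_n\ge n$. Then $g\notin L^1_\omega$.} ReLU networks are universal in every $L^1_\omega$. Analytic networks lose universality somewhere along this scale, and we locate the place.

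\begin{thrm}[The Universality Threshold]\label{T:univ}
Let $\sigma$ be a tame sigmoid or rectifier, and let $\mathrm{NN}^\sigma_q$ be the set of networks from $\rr^d$ to $\rr^D$, of any size, with at most $q\ge0$ pooling layers. Put $m:=1$ for a sigmoid and $m:=2^q$ for a rectifier.
\begin{enumerate}
\item[(i)] \textbf{Universality:} If $\omega(r)=O(\ell(r^m))$, then $\mathrm{NN}^\sigma_q\cap L^1_\omega$ is dense in $L^1_\omega$.
\item[(ii)] \textbf{Collapse:} Otherwise, $\mathrm{NN}^\sigma_q\cap L^1_\omega=\{0\}$.
\end{enumerate}
\end{thrm}

The critical growth of $\omega$ is thus $r$ for $\tanh$, $r^{2^q}$ for Swish, and $r^{2^{q+1}}$ for GeLU. For instance, no cancellation among its neurons can make a non-zero GeLU network without pooling decay faster than every Gaussian.

\subsection{Connection to Other Literature}

The qualitative obstruction is \cite[Proposition 2]{KZ}. Nearly localized $\tanh$ networks appear as approximate partitions of unity in \cite{DLM}. The closest construction is that of Grohs and Tr\"odler \cite{GT}, who sharpen a coarse bump by iterating a rescaled $\tanh$. We also sharpen by iteration, but with a map whose fixed points are critical, so that each layer squares the error. Approximation on all of $\rr^d$, without weights, is studied in \cite{WQ,vN}. We know of no earlier quantitative lower bound on the leakage of deep analytic networks.

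Theorem~\ref{T:remez} has the same shape as the Tur\'an--Nazarov inequality \cite{Naz} for exponential sums, which can be viewed as networks with one hidden layer. Several ingredients of its proof are known. Khovanskii's theory \cite{Kho} was applied to networks by Karpinski and Macintyre \cite{KM}; see \cite{LL} for a recent use. Growth estimates for functions taking each value boundedly often go back to Cartwright; see \cite{Hay}. Bernstein and Remez inequalities for such functions, including algebraic ones, are developed in \cite{RY,Bru,FY1}, and are propagated along chains of charts in \cite{FY2}. The reduction to one variable is that of Brudnyi and Ganzburg \cite{BG}.

These tools need a complex domain on which the function is holomorphic, and their constants depend on its shape. For a deep network, the evident domain is a strip whose width is the reciprocal of a product of weight norms. Our main new step, Proposition~\ref{P:length}, controls the shape of a better domain using only the size of the network and the range of its pre-activations on \emph{real} inputs. This removes the weights and gives the sharp factor $\ell(R)$.

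\subsection*{Organization of Paper}
Section~\ref{s:prelim} fixes definitions. Section~\ref{s:collar} constructs the complex domain attached to a network and states its two properties. Section~\ref{s:outline} deduces the four theorems from lemmata whose proofs are in the appendix. Section~\ref{s:disc} discusses what remains open.

\section{Preliminaries}\label{s:prelim}

We write $\jb{x}:=\sqrt{1+x^2}$, and $\mathbb D(a,r)$ for an open disc in $\cc$. The positive constants $c,C$ may change from line to line, and never depend on $N$ or $R$. The scale $\ell$ is increasing and satisfies
\begin{equation}\label{e:ell}
\ell(R)\ge\log(e+R)\ge1,\qquad \ell(\lambda R+\lambda)\le(2\lambda)^{\kappa+1}\ell(R)\quad(\lambda\ge1).
\end{equation}

\subsection{Deep Feedforward Networks}
As in \cite{KZ}, bilinear pooling is $\pool(x):=(x_ix_{n+i})_{i=1}^n$ for $x\in\rr^{2n}$. A \emph{network} with activation $\sigma$ and $J$ hidden layers is a map $\hat f(x)=Ax^{(J)}+b$, where $x^{(0)}=x$ and
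\[
u^{(j)}=A^{(j)}x^{(j-1)}+b^{(j)},\qquad x^{(j)}=\sigma(u^{(j)})\quad\text{or}\quad x^{(j)}=\pool\big(\sigma(u^{(j)})\big).
\]
Here $\sigma$ acts componentwise, and a layer of the second kind is a \emph{pooling layer}. The entries of the $u^{(j)}$ are the pre-activations. We allow a general affine read-out, whereas \cite{KZ} takes $A$ to be the identity.

A network of size $N$ can be listed as a sequence of \emph{nodes} $h_1,\dots,h_N$. Each node is either a product of two earlier nodes, or a neuron $h_j=\sigma(u_j)$, where $u_j$ is a real affine function of the input and of earlier nodes. The proof of Theorem~\ref{T:remez} uses only this description, so it also allows skip connections.

\subsection{Pfaffian Functions}
Real-analytic functions $g_1,\dots,g_r$ on $\rr^n$ form a \emph{Pfaffian chain} of degree $\alpha\ge1$ if every first partial derivative of $g_j$ is a polynomial of degree at most $\alpha$ in $x,g_1,\dots,g_j$. A polynomial in $x$ and the members of a chain is a \emph{Pfaffian function}. We use two counting results.

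\medskip\noindent
\textbf{Khovanskii's theorem} (\cite{Kho}; see \cite[Theorem 3.1]{GV}). \emph{Let $F_1,\dots,F_n$ be polynomials of degree at most $\beta\ge1$ in $x\in\rr^n$ and the members of a Pfaffian chain of length $r$ and degree $\alpha$. The system $F_1=\dots=F_n=0$ has at most $2^{r(r-1)/2}\beta^n(n\alpha+n\beta)^r$ solutions with invertible Jacobian.}

\medskip\noindent
\textbf{B\'ezout's inequality} (\cite{Hei}). \emph{The degrees of the irreducible components of the common zero set in $\cc^n$ of $j$ polynomials of degree at most $\beta\ge1$ sum to at most $\beta^j$.}

\subsection{Tame Activation Functions}
For an integer $\kappa\ge0$ and $0<\gamma\le1$, put
\[
S:=\{x+iy:\ |y|<\gamma\jb{x}^{1-\kappa}\},\qquad \varphi(x,s):=x+i\gamma\jb{x}^{1-\kappa}\frac{s}{\jb{s}} .
\]
The map $\varphi:\rr^2\to S$ is a diffeomorphism. The region $S$ widens linearly if $\kappa=0$, is a strip if $\kappa=1$, and narrows if $\kappa\ge2$.

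\begin{defn}[Tame Activation Functions]\label{d:tame}
A function $\sigma:\rr\to\rr$ is \emph{tame of order $\kappa$} if, for some $\gamma$, it extends holomorphically to $S$ and one of the following holds:
\begin{enumerate}
\item[(a)] $\sigma$ is \emph{algebraic}, that is, $P(z,\sigma(z))=0$ on $S$ for some non-zero polynomial $P$;
\item[(b)] the real and imaginary parts of $\sigma\circ\varphi$ are Pfaffian functions on $\rr^2$.
\end{enumerate}
Such a $\sigma$ is a \emph{sigmoid} if there are $a_-\ne a_+$ with $|\sigma(\pm t)-a_\pm|\le Ce^{-c\ell(t)}$ for $t\ge0$. It is a \emph{rectifier} if $|\sigma(t)-\ReLU(t)|\le Ce^{-c\ell(|t|)}$ for $t\in\rr$.
\end{defn}

\begin{prop}[The Usual Activations Are Tame]\label{P:examples}
Each function in Table~\ref{t:act} is a tame sigmoid or rectifier of the order listed.
\end{prop}

\section{The Holomorphic Collar of a Network}\label{s:collar}

Let $\sigma$ be tame, and consider a network with \emph{one} real input and nodes $h_1,\dots,h_N$. We attach a complex domain to it in two steps.

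\medskip\noindent
\textbf{Step 1:} Put $\Omega_0:=\cc$. If $h_j$ is a product, put $\Omega_j:=\Omega_{j-1}$. If $h_j=\sigma(u_j)$, let $\Omega_j$ be the connected component of $\{z\in\Omega_{j-1}:u_j(z)\in S\}$ containing $\rr$. This component exists because $u_j(\rr)\subseteq\rr\subseteq S$. Inductively, $\Omega_j$ is open and $h_1,\dots,h_j$ are holomorphic on it. We call $\Omega_N$ the \emph{collar}.

\medskip\noindent
\textbf{Step 2:} For real $x$, put $r_j(x):=\min\{1,\operatorname{dist}(x,\cc\setminus\Omega_j)\}$, so that $r_0=1$. Each $r_j$ is positive and $1$-Lipschitz. Define
\[
L_j:=\int_0^1\frac{dx}{r_j(x)}\ \ge1 .
\]
Roughly, $L_N$ is the number of discs needed to travel from $0$ to $1$ while staying well inside the collar.

\subsection{Properties of the Collar}
A holomorphic function on a domain is \emph{$p$-valent} if it takes each value at most $p$ times, counted with multiplicity.

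\begin{prop}[Networks Have Bounded Valency on Their Collars]\label{P:valency}
There is an integer $p=p(\sigma,N)\ge1$ such that, for $0\le j\le N$, every non-constant affine combination of $z,h_1,\dots,h_j$ is $p$-valent on $\Omega_j$. One has $p\le2^{CN^2}$, and $p\le2^{CN}$ if $\sigma$ is algebraic, where $C$ depends only on $\sigma$.
\end{prop}

The collar can be very thin. However, it only becomes much thinner at step $j$ where $u_j$ moves quickly from $\rr$ towards $\partial S$. Each such movement sweeps out a definite area of $S$, and by Proposition~\ref{P:valency} no point of $S$ is swept more than $p$ times. This limits the number of thin places.

\begin{prop}[The Collar Is Short]\label{P:length}
If all pre-activations lie in $[-R,R]$ for inputs in $[0,1]$, then $L_N\le C4^Np^3\ell(R)$, where $p$ is as in Proposition~\ref{P:valency} and $C$ depends only on $\sigma$.
\end{prop}

\section{Outline of the Proof of the Main Results}\label{s:outline}

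\subsection{Establishing Theorem~\ref{T:remez}: The Remez Inequality}

A $p$-valent function behaves on each disc much like a polynomial of degree $p$. Passing from disc to disc gives the following estimate.

\begin{lem}[Propagation Along the Collar]\label{L:chain}
If $G$ is $p$-valent on $\Omega_N$ and $E\subseteq[0,1]$ has positive measure, then, with an absolute constant $C$,
\[
\sup_{[0,1]}|G|\le e^{Cp(L_N+\log p)}\,\mu(E)^{-p}\sup_E|G| .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{T:remez}]
Let $x_0$ maximize $\|\hat f\|$ on $Q$, and choose a unit vector $v$ with $v\cdot\hat f(x_0)=\|\hat f(x_0)\|$. For a unit vector $\xi\in\rr^d$, let $\rho(\xi)$ and $\rho_E(\xi)$ be the lengths of the intersections of the ray $x_0+\rr_{\ge0}\xi$ with $Q$ and with $E$. In polar coordinates,
\[
\mu(E)\le\int\rho^{d-1}\rho_E\,d\xi,\qquad d\cdot\mu(Q)=\int\rho^d\,d\xi .
\]
Hence some $\xi$ has $\rho(\xi)>0$ and $\rho_E(\xi)/\rho(\xi)\ge\mu(E)/(d\cdot\mu(Q))$.

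The function $G(t):=v\cdot\hat f(x_0+t\rho(\xi)\xi)$ is a network with one input and size at most $N$, whose pre-activations on $[0,1]$ lie in $[-R,R]$. If $G$ is constant, the claim is immediate. Otherwise, apply Lemma~\ref{L:chain} to the set of $t$ with $x_0+t\rho(\xi)\xi\in E$. By Propositions~\ref{P:valency} and~\ref{P:length},
\[
\sup_Q\|\hat f\|=G(0)\le e^{C4^Np^4\ell(R)}\Big(\frac{d\cdot\mu(Q)}{\mu(E)}\Big)^p\sup_E\|\hat f\| .
\]
So any $\Lambda_N\ge C4^Np^4$ works, and the bounds on $p$ finish the proof.
\end{proof}

By Markov's inequality, $\|\hat f\|$ is at most twice its mean over $E$ on at least half of $E$. Applying Theorem~\ref{T:remez} to that subset gives the form we shall use:
\begin{equation}\label{e:L1}
\int_E\|\hat f\|\ \ge\ \frac{\mu(E)}2\Big(e^{\ell(R)}\frac{2d\,\mu(Q)}{\mu(E)}\Big)^{-\Lambda_N}\sup_Q\|\hat f\| .
\end{equation}

\subsection{Establishing Theorems~\ref{T:leak} and~\ref{T:univ}: Leakage and Universality}

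All cubes below are closed and axis-parallel. For a cube $K$, let $\delta_K(x)$ be the distance from $x$ to $\partial K$ in the maximum norm.

\begin{lem}[Sharpened Bumps]\label{L:bump}
Let $\sigma$ be a tame sigmoid or rectifier, let $K$ be a cube, let $T\ge1$, and let $k\ge0$ be an integer. The following hold with constants independent of $T$ and $k$.
\begin{enumerate}
\item[(i)] There is a network $g$ without pooling, of size at most $C(k+1)$, with weights and biases bounded by $CT$ and pre-activations at $x$ bounded by $CT(1+\|x\|)$, such that
\[
|g(x)-1_K(x)|\le C\min\big\{1,\ Ce^{-c\ell(T\delta_K(x))}\big\}^{2^k}\qquad(x\in\rr^d).
\]
\item[(ii)] If $\sigma$ is a rectifier and $q\ge1$, there is a network $g$ with $q$ pooling layers such that $|g|\le C$, $g\to1$ pointwise in the interior of $K$ as $T\to\infty$, and
\[
|g(x)|\le\Big(C\exp\big(-c\,\ell\big((T\delta_K(x))^{2^q}\big)\big)\Big)^{2^k}\qquad(x\notin K).
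\]
\end{enumerate}
\end{lem}

Fix once and for all a finite sum $\sum_iv_i1_{K_i}$, with $v_i\in\rr^D$ and cubes $K_i\subseteq U$, which is within $\epsilon/2$ of $f$ in $L^1$. There is a $\delta\in(0,1)$ such that
\begin{equation}\label{e:far}
\delta_{K_i}(x)\ge\delta(1+\|x\|)\qquad\text{for all $i$ and all }x\notin U .
\end{equation}
Also, every admissible network satisfies
\begin{equation}\label{e:big}
\sup_{Q_0}\|\hat f\|\ge(\|f\|_{L^1}-\epsilon)/\mu(Q_0)>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:leak}]
Part (i) follows from \eqref{e:big} and \eqref{e:L1}, with $Q=Q_0$ and $E=Q_0\setminus U$.

For (iii), all nodes of a sigmoid network are bounded by a constant. If the weights and biases are bounded by $R$, then the pre-activations on $Q_0$ are bounded by $CNR$. By \eqref{e:ell}, this multiplies $\ell(R)$ by at most a polynomial in $N$, which is absorbed by enlarging $C$ in (i).

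For (ii), let $g_i$ be the network of Lemma~\ref{L:bump}(i) for $K_i$. These networks have the same depth, and we run them in parallel to form $\hat f:=\sum_iv_ig_i$. With $c$ as in that lemma, \eqref{e:ell} gives a $k_0$ for which $\exp(-c2^{k_0}\ell(\delta_{K_i}(x)))$ and $\exp(-c2^{k_0-1}\ell(\|x\|))$ are integrable. The bound of the lemma is non-increasing in $k$ and $T$. By dominated convergence, $\|g_i-1_{K_i}\|_{L^1}\to0$ as $T\to\infty$, uniformly in $k\ge k_0$. So $\hat f$ is admissible for all $k\ge k_0$ and all large $T$.

If $T\delta\ge1$ and $x\notin U$, then \eqref{e:far} gives $\ell(T\delta_{K_i}(x))\ge\frac12\ell(T\delta)+\frac12\ell(\|x\|)$. For large $T$ we also have $Ce^{-c\ell(T\delta)/2}\le e^{-c\ell(T\delta)/4}$. Hence
\[
\leak(\hat f)\le Ce^{-c2^{k-2}\ell(T\delta)}\int_{\rr^d}e^{-c2^{k_0-1}\ell(\|x\|)}dx\le C'e^{-c'2^k\ell(T)} .
\]
For some $C_1$, the size of $\hat f$ is at most $C_1(k+1)$, and its weights, biases and pre-activations on $Q_0$ are bounded by $C_1T$. Take $T=R/C_1$ and $k=\lfloor N/C_1\rfloor-1$, and use \eqref{e:ell}.
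\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:univ}]
(i) Suppose that $\omega(r)\le C_0\ell(r^m)$ for all $r$. The weight is locally bounded, so combinations of indicators of cubes are dense in $L^1_\omega$. It suffices to approximate one indicator $1_K$. Take $g$ from Lemma~\ref{L:bump}(i) if $m=1$, and from Lemma~\ref{L:bump}(ii) otherwise. Since $\|x\|^m\le C(1+\delta_K(x)^m)$, the lemma and \eqref{e:ell} give
\[
|g(x)-1_K(x)|\le C_k\,e^{-c2^k\ell(\|x\|^m)}\qquad(x\in\rr^d,\ T\ge1),
\]
with $c$ independent of $k$. Fix $k$ with $c2^k\ge C_0+d+1$. The right-hand side is then integrable against $e^{\omega(\|x\|)}$. As $T\to\infty$ we have $g\to1_K$ almost everywhere, and hence in $L^1_\omega$.

(ii) Let $0\ne\hat f\in\mathrm{NN}^\sigma_q\cap L^1_\omega$, and allow constants to depend on $\hat f$. Its pre-activations are $O((1+\|x\|)^m)$. Indeed, for a sigmoid they are bounded after the first layer. For a rectifier, $|\sigma(t)|\le|t|+C$, so only a pooling layer can raise the exponent of growth, and it at most doubles it. Apply \eqref{e:L1} with $Q=\{\|x\|\le2r\}$ and $E=\{r\le\|x\|\le2r\}$. For all large $r$,
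\[
\|\hat f\|_{L^1_\omega}\ge e^{\omega(r)}\int_E\|\hat f\|\ge e^{\omega(r)-C\ell(r^m)} .
\]
Thus $\omega(r)=O(\ell(r^m))$.
\end{proof}

\subsection{Establishing Theorem~\ref{T:two}: Two Hidden Layers}

The construction uses the fact that a product of shifted logistic functions is a linear combination of its factors, with bounded coefficients.

\begin{lem}[Bumps with Two Hidden Layers]\label{L:two}
Let $K$ be a cube, $T\ge1$, and $k\ge1$ an integer. There is a $\tanh$ network $g$ with two hidden layers, no pooling, size at most $Ck$, and weights and biases bounded by $CT$, such that $|g|\le4^d$ and, whenever $T\delta_K(x)\ge\log(8d)$,
\[
|g(x)-1|\le Ce^{-k}\quad\text{if }x\in K,\qquad |g(x)|\le Ck^2e^{-2k^2}e^{-T\delta_K(x)}\quad\text{if }x\notin K .
\]
The constant $C$ depends only on $K$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{T:two}]
\emph{Upper bound.} Form $\hat f=\sum_iv_ig_i$ from the networks of Lemma~\ref{L:two}. The sets $\{T\delta_{K_i}<\log(8d)\}$ have measure $O(1/T)$. So we can fix $T\ge\log(8d)/\delta$ such that $\hat f$ is admissible for all large $k$. Its weights are bounded independently of $k$, its size is $O(k)$, and by \eqref{e:far} its leakage is $O(k^2e^{-2k^2})$. Take $k=\lfloor cN\rfloor$.

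\emph{Lower bound.} Constants may now depend on $B$. Fix a closed ball of radius $2$, disjoint from $U$, with centre $x_1$. By \eqref{e:big}, some coordinate $F$ of an admissible network has $|F(x_0)|\ge c$ at some $x_0\in Q_0$. Put $G(z):=F(x_1+z(x_0-x_1))$. Fix $s\in(0,1)$ such that $s\|x-x_1\|\le1$ for all $x\in Q_0$.

There is a strip $\{|\im z|<b\}$, independent of the network, on which the first-layer pre-activations have imaginary part at most $\pi/4$ in absolute value. There the first-layer neurons have modulus at most $1$. So the second-layer pre-activations $u_j$ are holomorphic and satisfy $|u_j|\le(N+1)B$. Consequently
\[
H:=G\prod_j\cosh u_j
\]
is holomorphic on the strip, with $|H|\le e^{CN^2}$. On the real line, $|G|\le|H|\le e^{CN^2}|G|$. The two-constants theorem, applied in the strip slit along $[0,s]$, gives a $\nu=\nu(b,s)\in(0,1)$ with
\[
c\le|H(1)|\le\big(e^{CN^2}\big)^{1-\nu}\sup_{[0,s]}|H|^{\nu}.
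\]
Hence $|F|\ge e^{-C'N^2}$ at some point within distance $1$ of $x_1$. The function $F$ is $O(N^2)$-Lipschitz, so half of this bound persists on a ball of radius $e^{-C''N^2}$ disjoint from $U$. Integrating over that ball gives leakage at least $e^{-O(N^2)}$.
\end{proof}

\section{Discussion}\label{s:disc}

\subsection{How Large Is ReLU's Edge?}
Measured by leaked mass, it is small. Once the accuracy is fixed, $O(\log\log(1/\delta))$ neurons with bounded weights bring the leakage below $\delta$. Measured by tails, it is large. Theorem~\ref{T:univ} gives a rate of decay which no width, depth, or choice of weights can beat. Pooling improves that rate for rectifiers of order $\kappa\ge1$, because it lets the pre-activations grow faster.

\subsection{Is the Correct Exponent $N$ or $N^2$?}
For the non-algebraic activations in Table~\ref{t:act} we do not know. The square enters only through the factor $2^{r(r-1)/2}$ in Khovanskii's theorem. Our argument gives $\Lambda_N\le C4^Np^4$ for any valency bound $p$, so a better bound in Proposition~\ref{P:valency} would transfer directly. We also do not know whether, with bounded weights, the least leakage of $\tanh$ networks with three hidden layers is still at least $\exp(-N^{O(1)})$. Clearing denominators, as in Theorem~\ref{T:two}, no longer works, because a third layer creates essential singularities.

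\section*{Conclusion}
The identity theorem prevents analytic networks from implementing a compact support. For the usual sigmoids and rectifiers, Theorem~\ref{T:remez} makes it quantitative in terms of two numbers: the size of the network and the range of its pre-activations. Together with explicit constructions, this shows that the least leakage is doubly exponentially small in the size, determines its dependence on the pre-activations, and identifies the spaces $L^1_\omega$ in which analytic networks remain universal.

\section{Appendix: Proof Details}

\subsection{Estimates for Functions of Bounded Valency}

The next lemma is classical in substance \cite{Hay,RY,Bru}. We prove it because its dependence on $p$ matters. Put $A_0:=e^{58}$.

\begin{lem}[Local Estimates]\label{L:local}
For a function $g$ holomorphic near $a\in\rr$, write $M(t):=\max_{|z-a|\le t}|g(z)|$.
\begin{enumerate}
\item[(i)] If $g$ is $p$-valent on $\mathbb D(a,2t)$ and $0<s\le t$, then $M(t)\le(A_0t/s)^pM(s)$.
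\item[(ii)] If $g$ is $p$-valent on $\mathbb D(a,10s)$ and $E\subseteq[a-s,a+s]$ has positive measure, then $M(s)\le(Cps/\mu(E))^p\sup_E|g|$, with $C$ absolute.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\alpha:=\log M(s)+p\log(2t/s)$ and $\beta:=\log M(t)$. We may assume $\beta>\alpha$. Let $t<\rho<2t$. Since $g$ has at most $p$ zeros, Jensen's formula shows that the mean of $\log|g|$ on the circle $|z-a|=\rho$ is at most $\alpha$. By the maximum principle, its maximum there is at least $\beta$. With $W:=\{z\in\mathbb D(a,2t):\alpha<\log|g|<\beta\}$, the integral of $|g'/g|$ over the part of the circle in $W$ is therefore at least $\beta-\alpha$. Apply the Cauchy--Schwarz inequality, integrate in $\rho$, and change variables:
\[
\frac{\log2}{2\pi}(\beta-\alpha)^2\le\iint_W\Big|\frac{g'}{g}\Big|^2\le p\iint_{e^\alpha<|\zeta|<e^\beta}\frac1{|\zeta|^2}=2\pi p(\beta-\alpha).
\]
So $\beta-\alpha\le4\pi^2p/\log2\le57p$, which proves (i).

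(ii) Normalize so that $a=0$ and $s=1$. Let $P$ be the monic polynomial, of degree at most $p$, whose zeros are those of $g$ in $\mathbb D(0,4)$. Since $|P|\ge1$ on $|z|=5$, the function $v:=\log M(5)-\log|g/P|$ is non-negative and harmonic on $\mathbb D(0,4)$. On the closed unit disc $|P|\le5^p$, and (i) gives $M(5)\le(5A_0)^pM(1)$. So $v\le p\log(25A_0)$ at some point of that disc. By Harnack's inequality, $v\le3p\log(25A_0)$ on the whole closed unit disc. Thus
\[
|g|\ge(25A_0)^{-3p}M(1)\,|P|\qquad\text{on }[-1,1].
\]
The real points within distance $\mu(E)/(4p)$ of a zero of $P$ have measure at most $\mu(E)/2$. As $\mu(E)/(4p)\le1$, some point of $E$ has $|P|\ge(\mu(E)/(4p))^p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:chain}]
Write $r=r_N$, and let $M^*(x)$ be the maximum of $|G|$ on the closed disc of radius $r(x)/10$ about $x$. If $|x'-x|\le r(x)/10$, then the disc defining $M^*(x')$ lies in $\mathbb D(x,r(x)/2)$. Lemma~\ref{L:local}(i) gives
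\begin{equation}\label{e:step}
M^*(x')\le(5A_0)^pM^*(x).
\end{equation}
Walk from one point of $[0,1]$ to another, taking a step of length $r(x)/10$ from the current point $x$, except for a possibly shorter last step. Along a full step $r\le\frac{11}{10}r(x)$, so the step contributes at least $1/11$ to $L_N$. Every such walk therefore has at most $n:=11L_N+1$ steps.

Some step of the walk from $0$ to $1$, starting at $x_*$ say, meets $E$ in measure at least $\mu(E)/n$. Since $r\le1$, Lemma~\ref{L:local}(ii) gives $M^*(x_*)\le(Cpn/\mu(E))^p\sup_E|G|$. Walking from $x_*$ to an arbitrary point and using \eqref{e:step}, we obtain
\[
\sup_{[0,1]}|G|\le(5A_0)^{pn}\big(Cpn/\mu(E)\big)^p\sup_E|G| .
\]
The claim follows because $n\le12L_N$.
\end{proof}

\subsection{Proofs of the Propositions on Tame Activations and the Collar}

\begin{proof}[Proof of Proposition~\ref{P:examples}]
The rates of convergence to a step function or to $\ReLU$ are elementary. For $\kappa=0$ we have $\re(1+z^2)>0$ on $S$, so the two algebraic examples are holomorphic there.

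Pfaffian functions on $\rr^2$ form a ring closed under partial differentiation. If the first partial derivatives of a real-analytic function are polynomials in that function and in Pfaffian functions, then it can be appended to a chain, and so is Pfaffian. In particular, if $v$ is Pfaffian, then so are $e^v$, $1/v$ if $v$ has no zeros, $v^{-1/2}$ if $v>0$, and $\tan(v/2)$ if $|v|<\pi$. In the last case $\sin v$ and $\cos v$ are Pfaffian too, by the half-angle formulas.

Let $\mathcal P$ be the ring of holomorphic functions $g$ on $S$ for which $g\circ\varphi$ has Pfaffian real and imaginary parts. By the preceding paragraph, $\mathcal P$ contains $z$ and the constants. If $g\in\mathcal P$, then $\mathcal P$ also contains:
\begin{itemize}
\item $1/g=\bar g/|g|^2$, provided $g$ has no zeros;
\item $e^g$, provided $|\im g|<\pi$;
\item every primitive $G$ of $g$, since $d(G\circ\varphi)=(g\circ\varphi)\,d\varphi$. Primitives exist because $S$ is simply connected.
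\end{itemize}

For $\kappa=0$, $\arctan$ is a primitive of $1/(1+z^2)$. For $\kappa=1$, take $\gamma=1$, so that $e^z\in\mathcal P$. The logistic function, $\tanh$, Swish and Mish are polynomials in $z$ and $e^z$ divided by $1+e^z$, $1+e^{2z}$, or $1+(1+e^z)^2$. None of these vanishes on $S$. Softplus is a primitive of the logistic function. For $\kappa=2$ we have $|\im z^2|<2$ on $S$, so $e^{-z^2}$, $e^{-z^2/2}$ and their primitives lie in $\mathcal P$. This covers $\operatorname{erf}$ and GeLU. For $\kappa=3$, choose $\gamma$ so small that $g=az+bz^3$ satisfies $|\im g|<\pi/2$ on $S$. Then $\tanh g=1-2/(1+e^{2g})\in\mathcal P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:valency}]
Let $G$ be a non-constant affine combination of $z,h_1,\dots,h_j$. It has countably many critical values on $\Omega_j$. If it took some value more than $p$ times with multiplicity, then it would take a nearby non-critical value at more than $p$ distinct points. So it suffices to count the solutions of $G(z)=w$ for a non-critical value $w$.

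\emph{Case (a).} Since $S$ is connected, we may take $P$ irreducible. Then $P(\zeta,\cdot)$ is a non-zero polynomial for every $\zeta\in\cc$. Regard $z,h_1,\dots,h_j$ as unknowns. Impose $P(u_i,h_i)=0$ for each neuron, and the defining quadratic equation for each product. These $j$ equations have degree at most $\beta:=\max\{2,\deg P\}$. Their zero set $V$ has finite fibres over the $z$-line, so $\dim V\le1$.

The Zariski closure $\Gamma$ of $\{(z,h_1(z),\dots,h_j(z)):z\in\Omega_j\}$ is irreducible, because the holomorphic functions on $\Omega_j$ form an integral domain. It is infinite and contained in $V$, so it is a component of $V$. By B\'ezout's inequality, $\deg\Gamma\le\beta^N$. The hyperplane $G=w$ does not contain $\Gamma$, and so meets it in at most $\beta^N$ points.

\emph{Case (b).} Add an unknown $\zeta_i\in S$ for each neuron. Impose $\zeta_i=u_i$ and $h_i=\sigma(\zeta_i)$ for each neuron, the quadratic equation for each product, and $G=w$. This is a square holomorphic system. Distinct $z\in\Omega_j$ with $G(z)=w$ give distinct solutions, and the Jacobian is invertible at each of them. Indeed, the equations for the nodes are triangular, so a kernel vector is determined by its component $dz$, and the last equation then reads $G'(z)\,dz=0$.

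Substitute $\zeta_i=\varphi(x_i,s_i)$ and take real and imaginary parts. Since $\varphi$ is a diffeomorphism, the Jacobians remain invertible. We obtain $n\le4N+2$ equations on $\rr^n$. They are polynomials of bounded degree in the coordinates and in a Pfaffian chain of bounded degree and length $O(N)$. This chain consists of one copy of a fixed chain for $\varphi$ and $\sigma\circ\varphi$ for each neuron. Khovanskii's theorem bounds the number of such solutions by $2^{CN^2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:length}]
We have $L_0=1$, and $L_j=L_{j-1}$ if $h_j$ is a product. So it suffices to prove, for a neuron $h_j=\sigma(u)$, that
\begin{equation}\label{e:rec}
L_j\le4L_{j-1}+Cp^3\ell(R).
\end{equation}
Let $X:=\{x\in[0,1]:r_j(x)<r_{j-1}(x)/4\}$. The complement of $X$ contributes at most $4L_{j-1}$ to $L_j$. We bound the contribution of $X$, which we may assume to be non-empty.

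For $a\in\rr$, put $w(a):=2^{-\kappa-2}\gamma\jb{a}^{1-\kappa}\le\jb{a}/4$. If $|\zeta-a|\le w(a)$, then $\jb{\re\zeta}/\jb{a}\in[\frac12,2]$, and therefore
\begin{equation}\label{e:w}
\zeta\in S\qquad\text{and}\qquad w(\re\zeta)\le2^{\kappa+1}w(a).
\end{equation}

\noindent\textbf{Step 1 - Choosing a disc at each point of $X$:}
Fix $x\in X$. Put $a:=u(x)\in[-R,R]$ and $M(t):=\max_{|z-x|\le t}|u(z)-a|$. As $r_j(x)<1$, there is a $z_0\in\partial\Omega_j$ with $|z_0-x|=r_j(x)$. This point lies in $\Omega_{j-1}$, so $u(z_0)\notin S$, since otherwise it would belong to $\Omega_j$. Thus $u$ is non-constant, and hence $p$-valent on $\Omega_{j-1}$. Also $M(r_j(x))>w(a)$, by \eqref{e:w}. Choose $0<t_1<t_2<r_j(x)$ with
\[
M(t_1)=w(a)/2,\qquad M(t_2)=w(a).
\]
Since $\mathbb D(x,4t_2)\subseteq\Omega_{j-1}$, Lemma~\ref{L:local}(i) gives $M(2t_2)\le(2A_0)^pM(t_2)$. By Hadamard's three-circles theorem, $\log M(t)$ is convex in $\log t$. Therefore
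\[
\frac{\log2}{\log(t_2/t_1)}\le\frac{p\log(2A_0)}{\log2}.
\]
It follows that $\log(t_2/t_1)\ge2\eta$, where $\eta:=1/(250p)$. Put $t_x:=\sqrt{t_1t_2}$. Then $t_1\le e^{-\eta}t_x$ and $t_2-t_x\ge\eta t_x$.

\medskip\noindent\textbf{Step 2 - Each disc contributes little length:}
For real $x'$ with $|x'-x|<t_x$, we have $r_j(x')\ge r_j(x)-t_x\ge\eta t_x$. Hence
\begin{equation}\label{e:len}
\int_{x-t_x}^{x+t_x}\frac{dx'}{r_j(x')}\le\frac2\eta .
\end{equation}

\noindent\textbf{Step 3 - Each disc sweeps a definite area:}
Write $u(z)-a=\sum_{n\ge1}a_n(z-x)^n$. By the Cauchy--Schwarz inequality,
\[
\frac{w(a)^2}4=M(t_1)^2\le\Big(\sum_{n\ge1}n|a_n|^2t_x^{2n}\Big)\Big(\sum_{n\ge1}\frac{e^{-2\eta n}}n\Big)\le\frac1{2\pi\eta}\iint_{\mathbb D(x,t_x)}|u'|^2 .
\]
On this disc $|u-a|\le w(a)$. By \eqref{e:w}, $u$ maps the disc into $S_R:=\{\zeta\in S:|\re\zeta|\le2R+1\}$, and
\begin{equation}\label{e:area}
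\iint_{\mathbb D(x,t_x)}\frac{|u'|^2}{w(\re u)^2}\ge4^{-\kappa-1}\eta .
\end{equation}

\noindent\textbf{Step 4 - Counting the discs:}
Cover a compact subset $X'\subseteq X$ by a minimal finite family of the intervals $(x-t_x,x+t_x)$, $x\in X$. Let $n$ be their number. By minimality, no point lies in three of the intervals. Taking real parts shows that no point lies in three of the corresponding discs. Sum \eqref{e:area} over these discs and change variables, using that $u$ is $p$-valent:
\[
4^{-\kappa-1}\eta\,n\le2p\iint_{S_R}\frac1{w(\re\zeta)^2}=Cp\int_{-2R-1}^{2R+1}\jb{s}^{\kappa-1}ds\le Cp\,\ell(R).
\]
Thus $n\le Cp^2\ell(R)$. By \eqref{e:len}, $\int_{X'}dx/r_j\le2n/\eta\le Cp^3\ell(R)$. The set $X$ is relatively open in $[0,1]$, so it is an increasing union of compact sets, and \eqref{e:rec} follows.
\end{proof}

\subsection{Proofs of the Lemmata Supporting the Constructions}

For a cube $K=\prod_i[a_i,b_i]$, let $\lambda_1,\dots,\lambda_{2d}$ be the affine functions $x_i-a_i$ and $b_i-x_i$. Then $\min_i\lambda_i=\delta_K$ on $K$, and $\min_i\lambda_i=-\delta_K$ off $K$. For $\psi:\rr\to\rr$ and $a>0$, define
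\[
\Delta_{\psi,a}(y):=\sum_{I\subseteq\{1,\dots,2d\}}(-1)^{|I|}\,\psi\Big(a\Big(\sum_{i\in I}y_i-2d+\tfrac12\Big)\Big),\qquad y\in\rr^{2d}.
\]
This is a variant of the finite-difference product gate of \cite{LTR}. It vanishes whenever some $y_i=0$, since the terms for $I$ and $I\cup\{i\}$ then cancel.

\begin{proof}[Proof of Lemma~\ref{L:bump}]
\textbf{Step 1 - A smooth step:}
Put $\theta:=(\sigma-a_-)/(a_+-a_-)$ for a sigmoid, and $\theta(t):=\sigma(t+1)-\sigma(t)$ for a rectifier. Then $\theta$ is bounded and analytic, costs at most two neurons in one layer, and satisfies $|\theta(t)-1_{t>0}|\le Ce^{-c\ell(|t|)}$.

\medskip\noindent\textbf{Step 2 - A first bump:}
As $a\to\infty$, we have $\Delta_{\theta,a}(1,\dots,1)\to1$. Fix an $a$ for which this number is non-zero, and put
\[
\Psi:=\frac{\Delta_{\theta,a}}{\Delta_{\theta,a}(1,\dots,1)},\qquad g_0(x):=\Psi\big(\theta(T\lambda_1(x)),\dots,\theta(T\lambda_{2d}(x))\big).
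\]
The function $\Psi$ is bounded and smooth. On bounded sets it satisfies $|\Psi(y)|\le C\min_i|y_i|$ and $|\Psi(y)-1|\le C\max_i|y_i-1|$. Hence
\[
|g_0(x)-1_K(x)|\le Ce^{-c\ell(T\delta_K(x))}\qquad(x\in\rr^d).
\]

\noindent\textbf{Step 3 - Squaring the error:}
The four functionals $\Phi\mapsto\Phi(0),\Phi'(0),\Phi(1),\Phi'(1)$ are linearly independent on the span of the functions $t\mapsto\theta(\alpha t+\beta)$. Indeed, suppose that a combination of them annihilates this span. Differentiating $n$ times in $\alpha$ at $\alpha=0$ shows that it annihilates $t^n\theta^{(n)}(\beta)$ for all $n$ and $\beta$. As $\theta$ is not a polynomial, it annihilates all polynomials, and so it is trivial.

Therefore some combination $\Phi$ of four functions $\theta(\alpha t+\beta)$ has $\Phi(0)=\Phi'(0)=\Phi'(1)=0$ and $\Phi(1)=1$. Since $\Phi$ is bounded, there is a $C_1\ge1$ with $|\Phi(t)|\le C_1t^2$ and $|\Phi(1+t)-1|\le C_1t^2$ for all real $t$. Let $g:=\Phi^{\circ k}\circ g_0$. Then $g$ is bounded independently of $k$ and $T$, and by induction
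\[
C_1|g-1_K|\le\big(C_1|g_0-1_K|\big)^{2^k}.
\]
This is the estimate in (i). The network $g$ has $k+2$ hidden layers of bounded width, and only the weights of the first depend on $T$. All later pre-activations are fixed affine combinations of values of $\theta$, so they are bounded. This proves (i).

\medskip\noindent\textbf{Step 4 - Pooling:}
Let $\sigma$ be a rectifier. A pooling layer with duplicated neurons computes $s(t):=\sigma(t)^2$ in each coordinate. The iterate $s^{\circ q}(t)$ tends to a finite limit $s_*$ as $t\to-\infty$, and is asymptotic to $t^{2^q}$ as $t\to+\infty$. Choose $b$ with $\theta(b-s_*)\ne0$, and put
\[
\theta_q(t):=\theta\big(b-s^{\circ q}(-t)\big)\big/\theta(b-s_*).
\]
This function is bounded and tends to $1$ as $t\to+\infty$. For $t\le0$ it satisfies $|\theta_q(t)|\le C\exp(-c\ell(|t|^{2^q}))$. Replacing each $\theta(T\lambda_i)$ by $\theta_q(T\lambda_i)$ in $g_0$, and repeating Step 3, proves (ii).
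\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:two}]
Let $\theta(t):=1/(1+e^{-t})=\frac12+\frac12\tanh(t/2)$, and put $\Theta(t):=\prod_{j=1}^k\theta(t-j)$. Partial fractions in the variable $e^t$ give
\[
\Theta(t)=\sum_{j=1}^k\alpha_j\,\theta(t-j),\qquad\alpha_j=\prod_{i\ne j}\frac1{1-e^{i-j}},\qquad|\alpha_j|\le\prod_{n\ge1}\frac1{1-e^{-n}}<\infty .
\]
The product form gives $0\le\Theta(t)\le\min\{1,e^{kt}\}$, $\ 0\le\Theta'\le k\Theta$, and $1-\Theta(t)\le2e^{k-t}$.

Put $y_i:=\theta(T\lambda_i(x))\in(0,1)$ and $g(x):=\Delta_{\Theta,8k}(y)$. Then $|g|\le4^d$. Suppose that $T\delta_K(x)\ge\log(8d)$.

If $x\in K$, then every $y_i\ge1-1/(8d)$. The argument of $\Theta$ is at least $2k$ for the full set $I$, and at most $-4k$ for every other $I$. So $|g(x)-1|\le2e^{-k}+4^de^{-4k^2}$.

If $x\notin K$, then some $y_i\le e^{-T\delta_K(x)}\le1/4$. While this coordinate is decreased to $0$, all arguments of $\Theta$ stay at most $-2k$, and at the end $\Delta_{\Theta,8k}$ vanishes. The mean value theorem gives $|g(x)|\le4^d\cdot8k^2e^{-2k^2}y_i$.

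By the partial fraction formula, $g$ is a $\tanh$ network with $4^dk$ neurons in its second hidden layer and with bounded output weights. Its output bias is $0$, because $\sum_I(-1)^{|I|}=0$. The weights and biases entering the second layer are $O(k)$. To make them $O(1)$, use $k$ copies of each first-layer neuron, and supply the biases through $k$ further first-layer neurons with the constant value $\tanh(1)$. The size remains $O(k)$.
\end{proof}

\end{document}
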